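# Which Regular Patterns Are Consistent with an Edit-like Distance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is consistent with a distance if it covers every list lying between two lists that it covers. Simple regular patterns fail this test for the edit distance, so we ask when the distance can be adjusted to suit them. We allow any *edit-like* distance: a shortest-path metric, within a constant factor of the edit distance, whose operations change boundedly many symbols at a bounded, possibly context-dependent, cost. We characterise the regular patterns that admit such a distance. The property is coNP-complete for deterministic automata, PSPACE-complete for nondeterministic automata, and undecidable for context-free grammars. We then consider classes of regular patterns closed under union, intersection, quotients and inverse morphisms. Every pattern of such a class admits a consistent edit-like distance if and only if the class omits $(ab)^*$. In that case, any finitely many of its patterns over one alphabet share a single consistent distance. This distance differs from the insertion–deletion distance by at most an additive constant and is computable in quadratic time, with constants depending on the patterns.

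**Keywords:** Distance-based generalisation, edit distance, regular languages, convexity, positive varieties

## 1 Introduction

A distance tells a learner which examples resemble each other, and a pattern tells the user what they have in common. When a system uses both, the pattern explains the distance only if the two agree.

Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [8] made this agreement precise for lists. The examples should be joined by small steps inside their generalisation (*reachability*), and the generalisation should contain the shortest paths between them (*intrinsicality*). They constructed operators with these properties for two pattern languages, $\mathcal L_0$ and $\mathcal L_1$, whose patterns denote finite sets. Their broader aim was to find, for a given pattern language, a distance and a generalisation operator that agree. They pointed out the conflict between edit distances and regular languages, and proposed the study of more expressive regular subfamilies.

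Some of these conflicts are easy to resolve. The pattern $*ba*$ covers $baccc$ and $cccba$ but misses $ccc$, which lies between them. However, the path through $bacccba$ is just as short, and a change of costs can favour it. Other conflicts are permanent. Consider lists of zeros and ones in which the runs of ones are enclosed in brackets, either all angled or all square. Two long lists may differ only in a few brackets, but these brackets cannot be changed one at a time. We shall see that no choice of bounded operations and costs suits this pattern.

In this paper we determine which conflicts can be resolved, at two levels.

- **Single patterns.** We give a necessary and sufficient condition for a regular language to be consistent with some edit-like distance, and find the exact complexity of deciding it (Theorems 1 and 2).
- **Pattern languages.** Among classes of regular languages closed under union, intersection, quotients and inverse morphisms, we identify the largest one whose patterns all admit such a distance. It is the class $\mathcal W$ introduced by Cano Gómez and Pin [5, 6] in their study of the shuffle operation. For any finite subfamily of $\mathcal W$ over one alphabet, a bounded additive change of the edit distance makes all the patterns consistent at once (Theorem 3).

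Earlier work on learning fixes the metric and studies concepts derived from it, such as balls of strings [3] or weakly convex sets [14]. Work on edit distance and automata often compares two languages [4, 9, 13], whereas our question concerns paths inside one language.

Two papers are technically closest to our treatment of single patterns. Benedikt, Puppis and Riveros [4] characterise when every word of one regular language can be repaired into another with boundedly many edits. We borrow their use of chains of strongly connected components and of words that witness a whole component. Our hardness proofs also embed instances of their problem. Amarilli and Monet [2] note that pumping connects every regular language by bounded steps, and characterise the languages that can be enumerated by such steps without repetition. Their relations of connectivity and compatibility resemble our slides and switches. Neither paper compares the length of paths inside a language with the distance between their ends, which is what intrinsicality requires.

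Section 2 defines consistency and translates it into a property of paths. Section 3 states and proves the three theorems. Section 4 discusses their limits and some open questions.

## 2 Framework

Lists are words over a finite alphabet $\Sigma$, and $\lambda$ is the empty word. We identify a pattern with the language it denotes. A *factor* is a contiguous subsequence. We write $u\preceq v$ if $u$ is a subsequence of $v$, and ${\downarrow}L$ for the set of all subsequences of words of $L$. As in [8], the edit distance counts insertions and deletions:
$$d(x,y)=|x|+|y|-2\,\mathrm{lcs}(x,y),$$
where $\mathrm{lcs}(x,y)$ is the length of a longest common subsequence.

### 2.1 Edit-like distances and consistency

**Definition 1. (Edit-like distance)** A metric $\delta$ on $\Sigma^*$ is *edit-like* if it is the shortest-path metric of a connected undirected weighted graph on $\Sigma^*$ such that, for some constant $k$:

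1. every edge joins words at edit distance at most $k$;
2. every weight lies in $[1/k,k]$;
3. $\delta(x,y)\le k\,d(x,y)$ for all $x,y$.

This includes the Levenshtein and Damerau distances, their versions with positive symmetric weights, and their extensions by a finite table of factor replacements. It also allows an operation to act at several places, and its cost to depend on the whole word. The graph is locally finite, so shortest paths exist.

**Definition 2. (Consistent pattern)** A word $z$ is *between* $x$ and $y$ if $\delta(x,z)+\delta(z,y)=\delta(x,y)$. A language $L$ is *consistent with* $\delta$ if it contains every word between two of its words.

For an edit-like distance, this says that shortest paths with both ends in $L$ stay in $L$. In the terminology of [8], it says that $L$ is a distance-based pattern of every finite sample it covers. The choice of nerve, the graph that specifies which pairs of examples must be joined, then makes no difference.

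### 2.2 Paths inside a pattern

The next notion is standard in geometric group theory [11].

**Definition 3. (Undistorted language)** A *$k$-path* is a finite sequence of words in which consecutive words are at edit distance at most $k$. A language $L$ is *undistorted* if, for some $k$, any $x,y\in L$ are joined by a $k$-path in $L$ with at most $k\,d(x,y)$ steps. Otherwise it is *distorted*.

**Proposition 1.** *A language is consistent with some edit-like distance if and only if it is undistorted.*

*Proof.* Suppose $L$ is consistent with $\delta$, and let $k$ be as in Definition 1. A shortest path between $x,y\in L$ is a $k$-path in $L$ with at most $k\,\delta(x,y)\le k^2d(x,y)$ steps.

Conversely, let $L$ be undistorted with constant $k$. Join distinct words of $L$ at edit distance at most $k$ by an edge of weight $1$. Join all other pairs at edit distance $1$ by an edge of weight $k+1$. The resulting metric $\delta$ is edit-like, and $\delta\le kd$ on $L$.

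A path that leaves $L$ at $x$ and first returns at $y$ uses only edges of the second kind. Its weight is positive and at least $(k+1)d(x,y)$, so it exceeds $\delta(x,y)$. Hence no shortest path contains such an excursion. ∎

Call two languages *close* if, for some $c$, every word of either is within edit distance $c$ of the other.

**Proposition 2.** *A language close to an undistorted language is undistorted. Every language closed under subsequences is undistorted.*

*Proof.* Let $L$ be close to $L'$ with constant $c$, and let $L'$ be undistorted with constant $k$. Given distinct $x,y\in L$, take words of $L'$ within $c$ of them, and join these by a $k$-path in $L'$ with at most $k(d(x,y)+2c)$ steps. Replace each word on this path by a word of $L$ within $c$ of it, and add $x$ and $y$ at the ends. This gives a $(k+2c)$-path in $L$ with $O(d(x,y))$ steps.

For the second claim, delete symbols from $x$ until a longest common subsequence remains, and then insert the missing symbols of $y$. ∎

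*Example 1.* Let $\Sigma_0$ consist of $0$, $1$ and the four bracket symbols $\langle$, $\rangle$, $[$, $]$. Put
$$X=X_1\cup X_2,\qquad X_1=(0+\langle 1^*\rangle)^*,\qquad X_2=(0+[1^*])^*.$$
This language is distorted. Fix $k$, and for $N\ge1$ take
$$x=(0^N\langle1^N\rangle)^{k+1},\qquad y=(0^N[1^N])^{k+1}.$$
Then $d(x,y)\le4(k+1)$. A word at distance less than $N$ from $x$ has $(01)^{k+1}$ as a subsequence. If it belongs to $X_1$, it therefore contains at least $k+1$ symbols $\langle$. The next word on a $k$-path in $X$ still contains one of them, and so also belongs to $X_1$. Since $y\notin X_1$, every $k$-path from $x$ to $y$ in $X$ reaches distance $N$ from $x$. It thus has at least $N/k$ steps.

## 3 Consistent Distances for Regular Patterns

### 3.1 Pattern languages and main results

Our first result shows that a regular pattern is either undistorted or distorted by an amount linear in the length of its words.

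**Theorem 1.** *Let $L$ be accepted by a nondeterministic automaton with $n$ states. Exactly one of the following holds.*

*(a) $L$ is consistent with some edit-like distance, and any $x,y\in L$ are joined by a $10n^2$-path in $L$ with $O(d(x,y))$ steps.*

*(b) $L$ is consistent with no edit-like distance. For every $k$, there are pairs $x_N,y_N\in L$, $N\ge1$, of length $O(N)$ and at edit distance $O(1)$, such that every $k$-path between them in $L$ has $\Omega(N)$ steps.*

*The implied constants depend on the automaton and, in (b), on $k$.*

**Theorem 2.** *Deciding whether a language is consistent with some edit-like distance is coNP-complete for deterministic automata, PSPACE-complete for nondeterministic automata, and undecidable for context-free grammars. All three statements hold over a binary alphabet.*

For pattern languages we use the usual closure conditions. A *quotient* of $L$ is a language $s^{-1}Lt^{-1}=\{w:swt\in L\}$.

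**Definition 4. (Positive variety)** A *positive variety* $\mathcal V$ assigns to each finite alphabet $\Sigma$ a family $\mathcal V(\Sigma)$ of regular languages. This family contains $\emptyset$ and $\Sigma^*$ and is closed under finite unions, finite intersections and quotients. Moreover, $\varphi^{-1}(L)\in\mathcal V(\Gamma)$ for every morphism $\varphi:\Gamma^*\to\Sigma^*$ and every $L\in\mathcal V(\Sigma)$.

Thus patterns may be combined, placed in a fixed context, or applied to recoded data. Union is the operation $+$ of [8].

Cano Gómez and Pin [5, 6] proved that there is a largest positive variety $\mathcal W$ that omits the language $(ab)^*$ over $\{a,b\}$. They also proved that membership in $\mathcal W$ is decidable, and that $\mathcal W$ is closed under concatenation and shuffle.

By maximality, $\mathcal W$ contains the commutative regular languages, the piecewise testable languages and the group languages. It therefore contains all finite unions of products of symbols, optional symbols and sets $A^*$ with $A\subseteq\Sigma$. These include the patterns of $\mathcal L_0$ and $\mathcal L_1$, as well as the patterns $*a$, $*ba*$ and $*b*c*$ discussed in [8].

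**Theorem 3.** *For a positive variety $\mathcal V$, the following are equivalent.*

1. *Every language in $\mathcal V$ is consistent with some edit-like distance.*
2. *$\mathcal V$ omits $(ab)^*$, that is, $\mathcal V\subseteq\mathcal W$.*
3. *Every language $L$ in $\mathcal V$ is close to ${\downarrow}L$.*
4. *For every $\Sigma$ and every finite $\mathcal F\subseteq\mathcal V(\Sigma)$, there is one edit-like distance $\delta$ with which all unions of members of $\mathcal F$ are consistent, such that $|\delta-d|$ is bounded and $\delta$ is computable in quadratic time. The constants depend on $\mathcal F$.*

Finiteness cannot be dropped from item 4. Indeed, $\mathcal W$ contains all two-element languages, and an edit-like distance has no edge between two sufficiently distant words.

### 3.2 Notation and preliminary facts

Let $\mathcal A$ be an automaton with $n$ states and no empty transitions, accepting a nonempty language $L$. We assume that every state lies on an accepting run. The graph $\mathcal A^2$ has all pairs of states as vertices. It has a transition $(q,q')\xrightarrow{a}(r,r')$ whenever $q\xrightarrow{a}r$ and $q'\xrightarrow{a}r'$.

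A *component* of $\mathcal A$ or $\mathcal A^2$ is a strongly connected component containing at least one transition. For a component $H$, let $F(H)$ be the set of labels of paths inside $H$. For components of $\mathcal A$, write $C\le C'$ if $C'$ is reachable from $C$, equality included.

Each component $P$ of $\mathcal A^2$ is contained in $C\times C'$ for a unique pair of components of $\mathcal A$. We say that $P$ *lies over* $(C,C')$. In that case $F(P)\subseteq F(C)\cap F(C')$.

We use four elementary facts.

- **(F1)** $F(H)$ is closed under factors. Any sequence of its words can be joined into one word of $F(H)$ by connecting words of length less than $n^2$.
- **(F2)** Let $C_1\le\dots\le C_r$ and $f_i\in F(C_i)$. Inserting $r+1$ words of length less than $n$ before, between and after the $f_i$ gives a word of $L$, with an accepting run that reads each $f_i$ in $C_i$.
- **(F3)** A path in $\mathcal A$ has fewer than $n$ transitions outside components, and a path in $\mathcal A^2$ has fewer than $n^2$. A nonempty subpath avoiding these transitions lies in one component.
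- **(F4)** If an alignment of two words leaves at most $t$ symbols unmatched, the matched symbols form at most $t+1$ *blocks*, each contiguous in both words. Along a block, runs of $\mathcal A$ on the two words form a path in $\mathcal A^2$.

**Proposition 3.** *For each component $P$ of $\mathcal A^2$ there is a nonempty word $w_P$, all of whose powers belong to $F(P)$, such that for every component $H$ of $\mathcal A$ or $\mathcal A^2$,*
$$w_P\in F(H)\ \Longrightarrow\ F(P)\subseteq F(H).$$

*Proof.* For each $H$ with $F(P)\not\subseteq F(H)$, choose a word in $F(P)\setminus F(H)$. Let $w_P$ label a nonempty closed path in $P$ that reads all the chosen words as factors. ∎

### 3.3 Single regular patterns

Let $R$ be a nonempty set of components of $\mathcal A^2$. A component $H$ *carries* $R$ if $F(P)\subseteq F(H)$ for every $P\in R$. Two components $C,C'$ of $\mathcal A$ are *linked on $R$* if some component of $\mathcal A^2$ over $(C,C')$ carries $R$.

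**Definition 5. (Test and route graph)** A *test* is a sequence $T=(R_1,\dots,R_m)$ of nonempty sets of components of $\mathcal A^2$, with $0\le m<2n$. A *route* for $T$ is a sequence $C_1\le\dots\le C_m$ of components of $\mathcal A$ in which $C_i$ carries $R_i$. The graph $G(T)$ has the routes as vertices. Two distinct routes are adjacent if they are related by one of these moves:

- a *slide*: they differ at just one position, where their components are comparable under $\le$;
- a *switch*: for every $i$, their components at position $i$ are linked on $R_i$.

The empty graph counts as connected.

*Example 2.* The language $X$ is accepted by the disjoint union of two strongly connected automata $C$ and $C'$, each with two states. Exactly two components lie over $(C,C')$, with languages $0^*$ and $1^*$. Let $R$ consist of both. Then $(C)$ and $(C')$ are the only routes for the test $(R)$, and they are not adjacent.

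We show that $L$ is undistorted exactly when all its route graphs are connected.

**Proposition 4.** *If $G(T)$ is connected for every test $T$, then any $x,y\in L$ are joined by a $10n^2$-path in $L$ with $O(d(x,y))$ steps.*

*Proof.* Let $t=d(x,y)\ge1$. Fix an optimal alignment and accepting runs on $x$ and $y$.

*Constructing a test.* In each block given by (F4), discard the transitions of $\mathcal A^2$ that lie outside components. There remain $s\le n^2(t+1)\le2n^2t$ nonempty *pieces*, each read in one component of $\mathcal A^2$. Each of $x$ and $y$ has at most $2n^2t$ symbols outside the pieces.

The component of each piece lies over a pair $(C,C')$. Both coordinates are nondecreasing along the sequence of pieces. Grouping consecutive pieces with the same pair therefore gives $m<2n$ groups. Let $R_i$ be the set of components of $\mathcal A^2$ used by group $i$. This defines a test, and the two runs give routes $\rho_x$ and $\rho_y$ for it.

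A *filling* of a group consists of its pieces in order, separated by words of length less than $n^2$. By (F1), if $H$ carries $R_i$, then $F(H)$ contains a filling of group $i$. For a route $\rho=(C_i)$, a *$\rho$-word* is a product $f_1\cdots f_m$ in which $f_i\in F(C_i)$ is a filling of group $i$.

Let $\widehat L$ be the set of words within distance $2n^2+2n$ of $L$. By (F2), it contains every product of at most $m+1$ words read in a nondecreasing sequence of components. We first construct a $2n^2$-path from $x$ to $y$ in $\widehat L$.

*Changing a filling.* Let $f\in F(C)$ and $f'\in F(C')$ be fillings of the same group, with $C\le C'$. Let $g_j$ be the prefix of $f$ ending with piece $j$, followed by the suffix of $f'$ starting with piece $j+1$. As $j$ runs from $0$ to the number of pieces in the group, $g_j$ passes from $f'$ to $f$. Each step inserts at most one separator and deletes at most one, so it uses at most $2n^2$ edits. Every $g_j$ belongs to $F(C)F(C')$.

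Taking $C=C'$ and treating the groups in turn, we join any two $\rho$-words by at most $s$ steps in $\widehat L$. If $\rho$ and $\rho'$ differ by a slide, the same construction joins a $\rho$-word to a $\rho'$-word by at most $s$ steps in $\widehat L$. If they differ by a switch, take each filling in the linking component of $\mathcal A^2$. The resulting word is both a $\rho$-word and a $\rho'$-word.

There are at most $n^{2n}$ routes, and their graph is connected. Hence any $\rho_x$-word is joined to any $\rho_y$-word by at most $2sn^{2n}$ steps in $\widehat L$.

*Reaching the ends.* In the run on $x$, delete cycles of length at most $n$ from the gaps outside the pieces, until each gap has length less than $n$. This takes at most $2n^2t$ steps, all in $L$. A gap inside a group starts and ends in the same component, so it is read in that component. Deleting the other $m+1$ gaps therefore produces a $\rho_x$-word, in one step of at most $2n^2$ edits. Treat $y$ in the same way.

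We now have a $2n^2$-path in $\widehat L$ with $O(t)$ steps. Replace each of its words by a nearest word of $L$. The steps then have size at most $6n^2+4n\le10n^2$. ∎

**Proposition 5.** *If some $G(T)$ is disconnected, then for every $k$ there are pairs $x_N,y_N$ as in Theorem 1(b).*

*Proof.* Let $T=(R_1,\dots,R_m)$, and let $\rho=(C_i)$ and $\rho'=(C_i')$ be routes that are not connected in $G(T)$. Fix $k\ge1$ and put $t=(k+1)(n^2+1)$. For $N\ge1$, define
$$B_i=\prod_{P\in R_i}w_P^N,\qquad z=B_1^t\cdots B_m^t,$$
where each product is taken in a fixed order. We call $B_i^t$ *stage $i$*, and each of its $t$ copies of $B_i$ a *round*.

Apply (F2) to the powers $w_P^N$, following $\rho$. This gives a word $x\in L$ and an accepting run that reads all of stage $i$, including the symbols inserted within it, in $C_i$. Following $\rho'$ gives $y\in L$ in the same way. Each construction inserts at most
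$$c=n\Bigl(1+t\sum_i|R_i|\Bigr)$$
symbols. Thus $d(x,y)\le2c$, and both words have length $O(N)$.

Suppose that $x=x_0,\dots,x_J=y$ is a $k$-path in $L$ with $kJ+c<N$. We shall connect $\rho$ to $\rho'$.

Fix an accepting run on each $x_j$, using the runs above at the two ends. Fix also a sequence of at most $k$ edits for each step. An edit spoils at most one of the original copies of the words $w_P$, by deleting one of its symbols or inserting a symbol inside it. Hence each power $w_P^N$ has a copy that remains intact along the whole path. Mark one such copy in each power.

In $x_j$, the *extent* of a round is the factor from the beginning of its first marked copy to the end of its last. The extents are nonempty, disjoint and in their original order. By Proposition 3, a component that reads an entire extent of stage $i$ carries $R_i$.

Say that $x_j$ *shows* $C$ at stage $i$ if its run reads some extent of that stage inside $C$. By (F3), it shows at least one component at each stage. Choosing one at each stage gives a route. All routes shown by $x_j$ are connected by slides, since their components occur in order along one run.

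Now compare $x_j$ with $x_{j+1}$. The chosen edits give an alignment with at most $k+1$ blocks. At most $k$ extents fail to lie within a block. By the choice of $t$, for each $i$ some block contains at least $n^2$ extents of stage $i$. By (F3), the two runs read one of these extents inside a component of $\mathcal A^2$. That component carries $R_i$ and lies over components shown by $x_j$ and $x_{j+1}$. Thus the two words show routes that are equal or related by a switch.

The word $x$ shows $\rho$. It remains to check that $y$ shows $\rho'$, since the marked copies may have moved. Suppose stage $i$ occupies positions $[\alpha,\beta]$ in $z$. The run on $y$ reads positions $[\alpha+c,\beta]$ inside $C_i'$. Since $t\ge3$ and each round has length at least $N$, the second round of this stage lies within $[\alpha+N,\beta-N]$ in $z$. Its marked symbols therefore lie within
$$[\alpha+N-kJ,\ \beta-N+c+kJ]\subseteq[\alpha+c,\beta]$$
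in $y$. So $y$ shows $C_i'$ at stage $i$.

We have connected $\rho$ to $\rho'$, a contradiction. Every $k$-path from $x$ to $y$ in $L$ therefore has at least $(N-c)/k$ steps. ∎

Theorem 1 follows from Propositions 1, 4 and 5, the empty language being a trivial case of (a).

### 3.4 Deciding consistency

A route graph may have exponentially many vertices. Because the criterion concerns all tests at once, we can replace these graphs by small ones. We need two observations.

- **(L1)** A component $C$ that carries $R$ is linked with itself on $R$. Indeed, the diagonal of $C\times C$ lies in one component of $\mathcal A^2$.
- **(L2)** If $C$ and $C'$ both carry a singleton $\{P\}$, they are linked on it. Indeed, $w_P^{n^2}$ labels a path in $C\times C'$. By (F3), one copy of $w_P$ is read in a component, and Proposition 3 applies.

**Definition 6. (Summary graph)** Position $i$ of a test is *wide* if $|R_i|\ge2$. The graph $S(T)$ has a vertex $(i,C)$ whenever $i$ is wide and some route has $C$ at position $i$. Two vertices are adjacent if they occur on a common route, or if they have the same position $i$ and their components are comparable or linked on $R_i$.

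**Proposition 6.** *All the graphs $G(T)$ are connected if and only if all the graphs $S(T)$ are connected.*

*Proof.* Suppose $G(T)$ is connected. If there is no wide position, $S(T)$ is empty. Otherwise each route gives a nonempty clique in $S(T)$, and these cliques cover its vertices. The cliques of adjacent routes meet or are joined by an edge. Hence $S(T)$ is connected.

Conversely, suppose all summary graphs are connected. We use induction on the number of wide positions of $T$. If there are none, (L2) gives a switch between any two distinct routes.

Otherwise, consider two routes whose components at a wide position $i$ are linked on $R_i$ by a component $Q$. Replace $R_i$ by $\{Q\}$, obtaining a test $T'$ with fewer wide positions. Both routes are routes for $T'$. Every component that carries $\{Q\}$ also carries $R_i$, so $G(T')$ is a subgraph of $G(T)$. By induction, the two routes are connected in $G(T)$.

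In particular, by (L1), all routes through a given vertex of $S(T)$ lie in the same connected part of $G(T)$. We claim that adjacent vertices determine the same part. This is immediate for vertices on a common route, and we have just proved it for linked components.

For vertices $(i,C)$ and $(i,C')$ with $C\le C'$, take the entries before $i$ from a route through $(i,C)$, and those after $i$ from a route through $(i,C')$. Placing either $C$ or $C'$ at position $i$ gives a route, and these two routes differ by a slide. This proves the claim. Since $S(T)$ is connected, so is $G(T)$. ∎

The following construction gives all three lower bounds.

**Proposition 7.** *Let $M,M'$ be nonempty languages over an alphabet disjoint from $\Sigma_0$, and put $Y=MX\cup M'\Sigma_0^*$.*

1. *If $M$ contains words arbitrarily far from $M'$, then $Y$ is distorted.*
2. *If all words of $M$ are within a fixed distance of $M'$, and $M'$ is undistorted, then $Y$ is undistorted.*

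*Proof.* For the first claim, suppose $Y$ is undistorted with constant $k$. Given $x,y\in X$, choose $u\in M$ at distance more than $k^2d(x,y)$ from $M'$. Join $ux$ to $uy$ by a $k$-path in $Y$ with at most $k\,d(x,y)$ steps. Erasing the symbols of either alphabet does not increase distances. Hence this path cannot reach $M'\Sigma_0^*$, and its projection to $\Sigma_0^*$ is a $k$-path from $x$ to $y$ in $X$. This contradicts Example 1.

For the second claim, $Y$ is close to $M'\Sigma_0^*$. The latter is undistorted because, the alphabets being disjoint, $d(uv,u'v')=d(u,u')+d(v,v')$ for $u,u'\in M'$ and $v,v'\in\Sigma_0^*$. ∎

*Proof of Theorem 2.* *Upper bounds.* By Propositions 4–6, $L$ is distorted exactly when some summary graph is disconnected. A test has polynomial size. Given the inclusions $F(P)\subseteq F(H)$, its summary graph can be constructed in polynomial time, since finding a route with one or two prescribed entries is a reachability problem in a layered graph. These inclusions are instances of inclusion between nondeterministic automata, which gives the PSPACE bound.

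If $\mathcal A$ is deterministic, so are $P$ and $H$, and inclusion can be tested in polynomial time (compare [4]). Maintain a state $q$ of $P$ and a set $U$ of states of $H$. Initially $q$ is arbitrary and $U$ contains all states of $H$. While $U\ne\emptyset$, choose $r\in U$ and search the product graph for a word readable from $q$ in $P$ but not from $r$ in $H$.

If there is none, then $F(P)\subseteq F(H)$, because every word of $F(P)$ is a suffix of a word readable from $q$. Otherwise, advance $q$ and $U$ along the word found, discarding runs that cannot continue in $H$. This decreases $|U|$. If $U$ becomes empty, the concatenation of the words used belongs to $F(P)\setminus F(H)$. The coNP bound follows.

*Deterministic lower bound.* We reduce from validity of a formula in disjunctive normal form, with $v$ variables and at least one term. Use symbols $a_i,\bar a_i$ for the two values of variable $i$. Let $A_{ij}\subseteq\{a_i,\bar a_i\}$ contain the values allowed by term $j\ge1$. With fresh symbols $\#_j$, put
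$$M=\#_0\prod_{i=1}^v(a_i^+\cup\bar a_i^+),\qquad M'=\bigcup_j\#_jA_{1j}^*\cdots A_{vj}^*.$$
The language $Y$ has a deterministic automaton of polynomial size, since the first symbol selects the branch. The language $M'$ is close to its subsequence closure, so it is undistorted.

If the formula is valid, every word of $M$ is within distance $2$ of $M'$. Otherwise, repeat each value of a falsifying assignment $N$ times. This gives a word of $M$ at distance at least $N$ from $M'$. By Proposition 7, $Y$ is undistorted exactly when the formula is valid.

*The other lower bounds.* Universality is PSPACE-complete for nondeterministic automata and undecidable for context-free grammars [12]. Given $U\subseteq\Gamma^*$, put $M=(\Gamma\cup\{\#\})^*$ and $M'=(U\#)^*$. If $U=\Gamma^*$, then $M'$ is close to $M$ and is undistorted. If some $w\in\Gamma^*$ is missing from $U$, no word of $M'$ has the factor $\#w\#$. Then $(\#w\#)^N$ is at distance at least $N$ from $M'$. Proposition 7 applies again.

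*Binary alphabet.* Encode the $i$th symbol by $\varphi(a_i)=10^i1$, for $i\ge1$. This is a prefix code, so it preserves determinism with polynomial growth. It multiplies distances by at most the length of the longest code word.

Conversely, let $t=d(\varphi(x),\varphi(y))$. At least $|x|-t$ code words of $\varphi(x)$ survive intact in an optimal sequence of edits, and every occurrence of $10^i1$ in $\varphi(y)$ is a code word. Hence $\mathrm{lcs}(x,y)\ge|x|-t$. By symmetry $\mathrm{lcs}(x,y)\ge|y|-t$, so $d(x,y)\le2t$. Therefore $Y$ is undistorted if and only if $\varphi(Y)$ is. ∎

The criterion applies directly to a standard class of grammatical inference [10].

**Corollary 1.** *Every language that is $k$-testable in the strict sense is consistent with some edit-like distance. A union of two such languages need not be.*

*Proof.* Such a language has an automaton in which the last state of any sufficiently long path is determined by its last $k-1$ symbols. Every component of $\mathcal A^2$ then lies on the diagonal. By (L2), two components of $\mathcal A$ carrying the same nonempty set coincide, so every test has at most one route. For the second claim, $X_1$ and $X_2$ are both $2$-testable in the strict sense. ∎

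In particular, $(ab)^*$ is itself undistorted. Its role in Theorem 3 comes from the patterns that it generates.

### 3.5 Families of regular patterns

In Propositions 8 and 9, $\mathcal V$ is a positive variety that omits $(ab)^*$. The first is related to the algebraic description of $\mathcal W$ by minimal ideals in [5]. We prove it directly.

**Proposition 8.** *Let $S\in\mathcal V(A)$ be nonempty and closed under concatenation. If every symbol of $A$ occurs in some word of $S$, then every word over $A$ is a factor of a word of $S$.*

*Proof.* We first show that
$$s(\alpha\beta)^*t\subseteq S\ \Longrightarrow\ \alpha\alpha\text{ is a factor of a word of }S.\tag{1}$$
Define morphisms by $\varphi(a)=\psi(b)=\alpha$ and $\varphi(b)=\psi(a)=\beta$. The languages
$$U=\varphi^{-1}(s^{-1}St^{-1}),\qquad U'=\psi^{-1}\bigl((s\alpha)^{-1}S(\beta t)^{-1}\bigr)$$
belong to $\mathcal V$ and contain $(ab)^*$. If the conclusion of (1) fails, no word of $U$ has the factor $aa$, and no word of $U'$ has the factor $bb$. Then
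$$(ab)^{-1}(U\cap U')(ab)^{-1}=(ab)^*,$$
a contradiction.

Now use induction on the length of the desired factor, the empty word being trivial. Suppose $svt\in S$, and let $c\in A$. Choose $s'ct'\in S$, and put $\alpha=ct'sv$ and $\beta=ts'$. The word $s'\alpha t$ is a product of two words of $S$. Its positive powers form the set $s'(\alpha\beta)^*\alpha t$, which is therefore contained in $S$. By (1), $\alpha\alpha$ is a factor of a word of $S$, and it contains $vc$. ∎

Next we construct a projection that removes boundedly many symbols and serves all the given patterns at once.

**Proposition 9.** *For every finite $\mathcal F\subseteq\mathcal V(\Sigma)$, there are an integer $K\ge1$ and a map $p:\Sigma^*\to\Sigma^*$, computable in linear time, such that:*

- **(P1)** *$p(x)\preceq x$ and $|p(x)|=K\lfloor|x|/K\rfloor$;*
- **(P2)** *if $L\in\mathcal F$, $z\in{\downarrow}L$ and $K$ divides $|z|$, then $z=p(x)$ for some $x\in L$.*

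*Proof.* *Templates.* Fix a nonempty $L\in\mathcal F$. Call a nonempty word $u$ *idempotent* if $sut\in L\Leftrightarrow su^2t\in L$ for all $s,t$. Since $L$ is regular, every nonempty word has an idempotent power. A *template* is a factorisation
$$t_0u_1t_1\cdots u_rt_r\in L$$
with each $u_i$ idempotent. Let $A_i$ be the set of symbols of $u_i$. The *span* of the template is ${\downarrow}(t_0A_1^*t_1\cdots A_r^*t_r)$.

Finitely many spans cover ${\downarrow}L$. This follows as in the usual decomposition of subsequence closures [1]. For each state in a component of an automaton for $L$, fix a closed path at that state which uses every transition of the component and has an idempotent label. In an accepting run on $x$, replace the part inside each visited component by the closed path at its entry state, followed by a shortest path to its exit state. The result is one of finitely many templates, and its span contains $x$.

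If $1\le i<r$ and $t_iu_{i+1}\in A_i^*$, we may regard $t_iu_{i+1}t_{i+1}$ as one constant factor without changing the span. We can therefore assume that
$$t_iu_{i+1}\text{ contains a symbol outside }A_i\qquad(1\le i<r).\tag{2}$$

*Insertions.* For a template with $r\ge1$, put
$$S_i=\{w\in A_i^*:\ su_it\in L\Rightarrow swt\in L\text{ for all }s,t\in\Sigma^*\}.$$
This is a finite intersection of quotients of $L$, pulled back along the inclusion $A_i^*\to\Sigma^*$. Hence $S_i\in\mathcal V(A_i)$. It contains $u_i$. It is also closed under concatenation, since we can replace $u_i$ by $u_i^2$ and then replace each copy separately.

By Proposition 8, for every $v\in A_i^*$ there are $\alpha,\beta$ with $\alpha v\beta\in S_i$. As $S_i$ is regular, their lengths can be bounded independently of $v$.

A word in the span has the form
$$z=q_0v_1q_1\cdots v_rq_r,\qquad q_i\preceq t_i,\quad v_i\in A_i^*.$$
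Choose bounded $\alpha_i,\beta_i$ for each $v_i$. In the template, replace each $u_i$ in turn by $u_i\alpha_iv_i\beta_i\in S_i$. We obtain
$$x=s_0v_1s_1\cdots v_rs_r\in L,$$
where $s_0=t_0u_1\alpha_1$, $s_r=\beta_rt_r$, and $s_i=\beta_it_iu_{i+1}\alpha_{i+1}$ for $0<i<r$.

Call the data $(q_i),(s_i),(A_i)$ a *scheme*. It *relates* $z$ to $x$ whenever these words have the displayed forms with the same $v_i\in A_i^*$. In that case $z\preceq x$, and the *excess* $|x|-|z|$ depends only on the scheme. We have found finitely many schemes that relate all but finitely many words of ${\downarrow}L$ to words of $L$. The exceptions come from templates with $r=0$.

*Decoding.* Given the scheme, $x$ determines $z$ in linear time. Indeed, by (2), each $s_i$ with $0<i<r$ contains a symbol outside $A_i$. Reading from the start of $v_i$, the first such symbol occurs at a known offset in $s_i$, which determines $v_i$. The last factor $v_r$ is determined by the length of $s_r$.

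Collect the schemes for all $L\in\mathcal F$. In any scheme, we may replace the displayed $u_1$ in $s_0$ by a higher power. By idempotence this preserves membership in $L$, and it increases the excess. We can thus make all the excesses distinct. Choose $K$ greater than every excess, the length of every exceptional word, and the length of a shortest word of each nonempty $L\in\mathcal F$.

If some scheme relates a word $z$ of length divisible by $K$ to $x$, set $p(x)=z$. This is well defined, because $|x|\bmod K$ identifies the scheme. Otherwise, let $p(x)$ be the prefix of $x$ of length $K\lfloor|x|/K\rfloor$.

Property (P1) holds in both cases. For $z\ne\lambda$, property (P2) follows from the schemes, since $|z|\ge K$. For $z=\lambda$, take a shortest word of $L$. ∎

We now build the distance. Deletions will be slightly cheaper on shorter words, which forces a shortest path to make all its deletions first.

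**Proposition 10.** *Let $\mathcal F$ be a finite family of regular languages that contains $\Sigma^*$ and is closed under intersection. Suppose a linear-time map $p$ satisfies (P1) and (P2). Let $L_x$ be the least member of $\mathcal F$ containing $x$. Then there is an edit-like distance $\delta$, computable in quadratic time, such that $|\delta-d|\le6K$ and every word between $x$ and $y$ belongs to $L_x\cup L_y$.*

*Proof.* Let $Z$ be the set of words of length divisible by $K$, ordered by $\preceq$. A word $z\in Z$ has *level* $|z|/K$. Add to $Z$ a least element $\bot$ of level $-1$. For any word $x$, let $\ell(x)$ be the level of $p(x)$. Put
$$h(i)=Ki+\frac1{i+2}\quad(i\ge-1),\qquad c_i=h(i)-h(i-1)=K-\frac1{(i+1)(i+2)}\quad(i\ge0).$$
The numbers $c_i$ increase strictly and lie in $[K-\frac12,K)$.

For $J\in\mathcal F$, define
$$\mathrm{Min}(J)={\downarrow}J\setminus\bigcup_{J'\in\mathcal F,\ J'\subsetneq J}{\downarrow}J'.$$
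If $x\in J$ and $p(x)\in\mathrm{Min}(J)$, then $L_x=J$, because $p(x)\in{\downarrow}L_x$.

*The graph.* Let $\delta$ be the shortest-path metric for the following undirected edges.

- A *vertical* edge of weight $c_{\ell(x)}$ descends from $x$ to $x'$ if $p(x')\preceq p(x)$, $\ell(x')=\ell(x)-1$, $x'\in L_x$ and $p(x')\in\mathrm{Min}(L_{x'})$.
- A *horizontal* edge of weight $2c_i$ joins distinct words of level $i$ whose projections have a common lower bound of level $i-1$.

Every descent of one level from $p(x)$ to a word $z\in Z$ can be followed by a vertical edge. Indeed, $z\in{\downarrow}L_x$, so $z\in\mathrm{Min}(J)$ for some $J\subseteq L_x$, and (P2) supplies $x'\in J$ with $p(x')=z$.

Write $V_j=h(\ell(x))+h(\ell(y))-2h(j)$. If $p(x)$ and $p(y)$ have a common lower bound of level $j<\min(\ell(x),\ell(y))$, then
$$\delta(x,y)\le V_j.\tag{3}$$
To see this, descend from both words to level $j+1$, keeping the projections above that bound. The words reached are equal or joined by a horizontal edge. Taking $j=-1$ shows that the graph is connected.

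*Shortest paths.* A path from $x$ to $y$ projects to a walk in $Z$, with each horizontal edge replaced by a step down and a step up. Charging $c_i$ for a step between levels $i$ and $i-1$ preserves its weight.

Suppose the walk has $a$ downward steps and $b$ upward steps. Put
$$j=\max(\ell(x)-a,-1)=\max(\ell(y)-b,-1).$$
The projections $p(x)$ and $p(y)$ have a common lower bound of level $j$. This is trivial if $j=-1$. Otherwise the walk avoids $\bot$ and deletes $aK$ symbols in total, so at least $jK$ symbols of $p(x)$ survive.

The $r$th downward step starts at level at least $\ell(x)-r+1$. Thus the first $\ell(x)-j$ downward steps cost at least $h(\ell(x))-h(j)$. Symmetrically, the last $\ell(y)-j$ upward steps cost at least $h(\ell(y))-h(j)$. The weight of the path is therefore at least $V_j$.

If an upward step precedes a downward step, this inequality is strict. Indeed, the last downward step then either starts above the level used in the estimate, or was not counted. In this case $a,b\ge1$, so (3) applies and the path is not shortest.

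Every shortest path consequently descends from $x$, uses at most one horizontal edge, and then ascends to $y$. Along a descending edge from $u$ to $u'$ we have $L_{u'}\subseteq L_u$. Hence the path stays in $L_x\cup L_y$.

*The value of the distance.* Let $x\ne y$ and put $j_0=\lfloor\mathrm{lcs}(p(x),p(y))/K\rfloor$. The form of shortest paths, together with (3), gives $\delta(x,y)=V_j$, where
$$j=\begin{cases}\min(\ell(x),\ell(y))&\text{if a descending path leads from one word to the other,}\\ \min(j_0,\ell(x)-1,\ell(y)-1)&\text{otherwise.}\end{cases}\tag{4}$$
In both cases $j\in\{j_0-1,j_0\}$. Thus $K(\ell(x)+\ell(y)-2j)$ differs from $d(p(x),p(y))$ by at most $4K$. The latter differs from $d(x,y)$ by at most $2K-2$, and the fractional terms of $V_j$ contribute at most $2$ in absolute value. Hence $|\delta-d|\le6K$, and so $\delta\le(6K+1)d$. Every edge joins words at edit distance at most $4K$. Therefore $\delta$ is edit-like.

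*Computing the distance.* We can find $p(x)$ and $L_x$ in linear time, and $j_0$ in quadratic time. It remains to test for a descending path from $x$ to $y$ when $\ell(x)>\ell(y)$. By (P2), such a path exists exactly when there are chains
$$p(x)=z_0\succ z_1\succ\dots\succ z_s=p(y),\qquad L_x\supseteq J_1\supseteq\dots\supseteq J_s=L_y,$$
with $J_i\in\mathcal F$, $|z_i|=|z_{i-1}|-K$ and $z_i\in\mathrm{Min}(J_i)$.

Each set $\mathrm{Min}(J)$ is regular. Moreover, if it contains $u$ and $w$, it contains every $v$ with $u\preceq v\preceq w$. It therefore suffices to specify the first and last $z_i$ for each distinct $J_i$, since the intervening words can then be filled in arbitrarily.

This leaves at most $2|\mathcal F|$ nested subsequences of $p(x)$. Each must lie in a fixed regular language and have length divisible by $K$. The first word for each $J_i$ must be exactly $K$ symbols shorter than its predecessor. A fixed nondeterministic automaton can read $p(x)$, guess which subsequences retain each symbol, and check these conditions. To check that the last subsequence equals $p(y)$, we also record a position in $p(y)$. This is a reachability problem of quadratic size. ∎

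*Proof of Theorem 3.* To prove $1\Rightarrow2$, suppose that $\mathcal V$ contains $(ab)^*$. The language $X_1$ is its inverse image under
$$0\mapsto ab,\qquad 1\mapsto ba,\qquad \langle\ \mapsto a,\qquad \rangle\mapsto b,$$
with both square brackets sent to $aa$. Exchanging the two kinds of bracket gives $X_2$. Hence $\mathcal V$ contains $X$, and item 1 fails by Example 1 and Proposition 1.

For $2\Rightarrow3$, apply Proposition 9 to $\{L\}$. From a word of ${\downarrow}L$, delete fewer than $K$ symbols to make its length divisible by $K$. By (P1) and (P2), fewer than $K$ insertions then give a word of $L$.

For $2\Rightarrow4$, add $\Sigma^*$ to $\mathcal F$, close it under intersection, and apply Propositions 9 and 10. A union of members that contains $x$ and $y$ also contains $L_x\cup L_y$.

Finally, $3\Rightarrow1$ follows from Propositions 1 and 2, and $4\Rightarrow1$ is immediate. ∎

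We obtain the pairs of distance and operator sought in [8].

**Corollary 2.** *Let $\mathcal F\subseteq\mathcal W(\Sigma)$ be finite, and let $\delta$ be the distance of Theorem 3. Every generalisation operator whose outputs are unions of members of $\mathcal F$ is distance-based for $\delta$, with respect to every nerve function.*

*Proof.* Each output covers its sample and is consistent with $\delta$. It therefore covers all words between any two examples. ∎

If a bounded error is acceptable, one explicit distance serves all of $\mathcal W$. It has the form of the distances derived from generality relations by De Raedt and Ramon [7].

**Corollary 3.** *Let $h(i)=i+1/(i+2)$ and*
$$\delta_0(x,y)=h(|x|)+h(|y|)-2h(\mathrm{lcs}(x,y)).$$
*This distance is edit-like. For each $L$ in $\mathcal W$ there is a constant $c_L$ such that every word between two words of $L$, with respect to $\delta_0$, is within edit distance $c_L$ of $L$.*

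*Proof.* Apply the construction of Proposition 10 with $\mathcal F=\{\Sigma^*\}$, $K=1$ and $p$ the identity. Formula (4) gives $\delta_0$. By the form of shortest paths, every word between $x$ and $y$ is a subsequence of one of them. Now apply item 3 of Theorem 3. ∎

## 4 Conclusions and Future Work

We have determined when an edit-like distance can be made consistent with a regular pattern. The answer is given by the connectivity of route graphs, and deciding it is coNP-complete or PSPACE-complete according to the type of automaton. Among positive varieties, consistency is possible for every pattern exactly within $\mathcal W$. For finitely many patterns of that class, a bounded additive change of the edit distance makes every operator over those patterns distance-based.

Our negative results apply to all edit-like distances, and hence to the usual weighted edit distances. Our positive results use context-dependent operations that may act at several places in a word, and their constants may be large. The corresponding classification for operations confined to one bounded window remains open. So does the problem of deciding whether finitely many regular patterns, not all in $\mathcal W$, share a consistent distance. Finally, we have assumed that the candidate patterns are given. Learning them efficiently from data, together with their distance, is a natural next step.
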